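# A Short Proof that Tree Pattern Satisfiability over Example Graphs is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Weiss showed that it is PSPACE-complete to decide whether some tree pattern returns nodes with given labels in every positive example graph and in no negative one. Here embeddings need not be injective, and every leaf of a pattern is an output node. This paper gives a short proof of their theorem. One reduction and one algorithm cover directed and undirected graphs, with or without wildcards and descendant edges. The reduction uses two distinguished labels, a fixed positive example with seven nodes, and a single negative example. The same encoding also shows that, when patterns have neither wildcards nor descendant edges, an unbounded number of positive examples already makes the problem PSPACE-complete, even for undirected graphs.

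**Keywords and phrases** tree patterns, learning from examples, finite automata, PSPACE

## 1 Introduction

A user who cannot write a query over a graph may still be able to point out graphs in which the query should, or should not, return an answer. The *satisfiability problem* asks whether any tree pattern agrees with such examples. Cohen and Weiss [5] classified this problem under many restrictions on the examples and the patterns.

We consider the general case of their classification [5, Theorem 15]. It states that satisfiability is PSPACE-complete when both kinds of examples are allowed, labels may repeat, and embeddings need not be injective. Hardness persists with two distinguished labels, each occurring once per graph, one positive example and a constant number of negative examples.

The reduction outlined in [5] starts from equivalence of nondeterministic finite automata (NFAs) and makes patterns correspond to words. It has two further tasks. Wildcards and descendant edges are excluded by dedicated negative examples, and an undirected graph is made to simulate an automaton. Our proof eliminates the first task and accomplishes the second by adding two states to the automaton.

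▶ **Example 1.** Let $h$ be the graph with nodes $S$, $F$ and the five elements of $\mathbb Z_5$, each labeled by its own name. For every $i\in\mathbb Z_5$, it has the edges
$$S\to i,\qquad i\to i+1,\qquad i\to i+2,\qquad i\to F .$$
A walk from $S$ to $F$ spells a word over $\{1,2\}$ by the differences of consecutive numbers. For instance, $S,0,1,3,F$ spells $12$. If directions are dropped, new walks such as $S,1,0,F$ appear. Their backward steps can be recognized from the labels, because $1,2,-1,-2$ are distinct modulo 5.

This graph is our positive example. The proof rests on three observations.

1. Wildcards and descendant edges need not be excluded. A pattern that matches $h$ traces a walk in $h$, and this walk separates the examples at least as well as the pattern does.
2. Backward steps need not be prevented. Two extra states, used by no accepting run, let the negative example match every walk that takes one on its way from $S$ to $F$.
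3. A pattern with $n$ output nodes can be assembled from its leaves while holding at most $n$ pieces, and each piece is summarized by a label and a set of nodes. Hence, no bound on the size of patterns is needed.

The entire proof is in Section 4. Section 5 is a supplement that applies the same encoding to the other PSPACE-completeness result of Cohen and Weiss [5, Theorem 10], and to the undirected case left open there. Table 1 summarizes the results. The other cases of their classification are not reproved here.

**Table 1** Complexity of satisfiability for output identifying or arbitrary datasets, when embeddings need not be injective. Parentheses list the examples that suffice for hardness.

| | Pos/Neg | Pattern Features | Graph Type | In [5] | This Paper |
|---|---|---|---|---|---|
| 1.1 | ± | any | either | PSPACE-complete (one positive, $O(1)$ negative) | PSPACE-complete (one fixed positive, one negative), Thm. 2 |
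| 1.2 | + | none | directed | PSPACE-complete | PSPACE-complete, Thm. 7 |
| 1.3 | + | none | undirected | NP-hard | PSPACE-complete, Thm. 7 |

## 2 Related Work

Earlier work bears on this paper in two areas, learning queries and decision problems for automata.

**Learning Queries from Examples.** The problem, the theorem and the plan of reading patterns as words are due to Cohen and Weiss [5]. Our comparisons refer to the statements and proof outlines in their conference paper. We did not have access to its appendix or to the full text of the journal version [6].

Automata problems also underlie the hardness results for definability [1] and learning [3] of path queries over directed, edge-labeled graphs. Preferring the most specific query that fits the positive examples is a standard idea (see [4]), and Lemma 3 is an instance of it. For tree-shaped conjunctive queries, whose leaves need not be outputs, existence of a fitting query is EXPTIME-complete (see [4]). Our upper bound combines the usual bottom-up evaluation of acyclic queries [12] with the bound on the number of leaves.

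**Automata Problems.** Letting a nondeterministic device accept all malformed inputs is the classical idea behind the hardness of universality [11]. Recording the direction of an undirected edge by a modular counter is folklore. Section 4 uses both. Section 5 adapts Kozen's hardness result for intersections of automata [8]. That result was extended to injective and inverse automata, the latter of which can be traversed in both directions, by Birget, Margolis, Meakin and Weil [2]. The observation that backward steps do not harm a deterministic computation is due to Lewis and Papadimitriou [9]. Section 5 only transfers these ideas to example graphs.

## 3 Definitions

We recall the setting of [5].

**Graphs and Examples.** A graph $g$ has a function $l_g$ that labels its nodes from an infinite set $\Sigma$. A *walk* may repeat nodes, and it follows the edge directions if $g$ is directed. A *dataset* $\Delta=(G,(l_1,\dots,l_n))$ consists of a finite set $G$ of *positive examples* $g^+$ and *negative examples* $g^-$, and of $n\ge1$ distinct *distinguished labels*. The examples are all directed or all undirected. The dataset is *output identifying* if each $l_i$ labels exactly one node of each example, and *positive* if it has no negative example.

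**Tree Patterns.** A *pattern* is a labeled tree with a tuple $(o_1,\dots,o_n)$ of *output nodes* that includes every leaf. For directed datasets, the tree is rooted, edges point away from the root, and a leaf is a node without children. For undirected datasets, the tree is undirected, and a leaf is a node of degree at most one. Labels from $\Sigma$ and *child edges* ($/$) are always available. The *wildcard* label $*$ and *descendant edges* ($//$) are optional *features*.

**Embeddings.** An *embedding* $\mu$ maps the nodes of a pattern to nodes of $g$, not necessarily injectively. It preserves all labels other than $*$, sends child edges to edges, and sends descendant edges to walks of positive length. The pattern *matches* $g$ if some embedding has $l_g(\mu(o_i))=l_i$ for all $i$. It *satisfies* $\Delta$ if it matches all positive examples and no negative example.

▶ **Problem 1** (Satisfiability). Decide whether a given dataset is satisfied by some pattern that uses only the allowed features.

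**Automata.** Our NFAs have no empty transitions and may have several initial states. An NFA is *universal* if it accepts every word. We use two textbook results. Deciding whether an NFA over a two-letter alphabet is not universal is PSPACE-complete [11], [7, p. 265]. Nondeterministic polynomial space equals PSPACE [10].

## 4 Datasets with Positive and Negative Examples

▶ **Theorem 2.** *For every choice of allowed features, and for directed as well as undirected graphs, satisfiability is PSPACE-complete, both for arbitrary and for output identifying datasets. Hardness holds for output identifying datasets with two distinguished labels, the single positive example $h$, and a single negative example.*

Hardness follows from two lemmas, one passing from patterns to walks and the other from walks to words. Membership is Proposition 6.

**Hardness.** Take an NFA over $\{1,2\}$. Add a state $x$ that is initial but not final, a state $y$ that is final but not initial, and the transitions
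$$x\xrightarrow{a}x,\qquad y\xrightarrow{a}y,\qquad y\xrightarrow{a}x\qquad(a=1,2).$$
No run can leave $x$, and no run from an initial state can reach $y$. Hence, the resulting NFA $A$ accepts the same words as the original.

The graph $g_A$ has nodes $S$ and $F$, labeled by their names, and a node $(q,i)$ labeled $i$ for every state $q$ of $A$ and every $i\in\mathbb Z_5$. For all $i$, its edges are
$$
\begin{aligned}
S&\to(q,i) &&\text{if } q \text{ is initial},\\
(q,i)&\to(q',i+a) &&\text{if } q\xrightarrow{a}q' \text{ is a transition},\\
(q,i)&\to F &&\text{if } q \text{ is final}.
\end{aligned}
$$
With $h$ as in Example 1, let
$$\Delta_A=(\{h^+,g_A^-\},(S,F)).$$
In the undirected case, drop the directions in both graphs. The dataset is output identifying and can be built in polynomial time. We say that a walk in $h$ *lifts* if it is the label sequence of a walk in $g_A$. Both lemmas below cover the directed and the undirected case.

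▶ **Lemma 3.** *For every choice of features, $\Delta_A$ is unsatisfiable if and only if every walk from $S$ to $F$ in $h$ lifts.*

**Proof.** If some such walk does not lift, write it out as a path of child edges whose ends are the output nodes. This pattern uses no features and satisfies $\Delta_A$.

Conversely, suppose that all such walks lift, and let $p$ match $h$. Then $o_1\ne o_2$, and $p$ is a path from $o_1$ to $o_2$. In the undirected case, this holds because $p$ has no other leaves. In the directed case, no edge enters $S$, so $o_1$ is the root and $o_2$ is the only leaf.

The images of the edges of $p$ therefore concatenate to a walk from $S$ to $F$ in $h$. Lift this walk, and send each node of $p$ to the node at the corresponding position of the lift. Labels are unchanged, and each edge of $p$ spans the same number of steps as before. Thus $p$ matches $g_A$ and does not satisfy $\Delta_A$. ◀

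▶ **Lemma 4.** *Every walk from $S$ to $F$ in $h$ lifts if and only if $A$ is universal.*

**Proof.** Suppose that all such walks lift. Given a word $a_1\cdots a_m$, let $i_0=0$ and $i_j=i_{j-1}+a_j$. The walk $S,i_0,\dots,i_m,F$ has a lift
$$S,\ (q_0,i_0),\ \dots,\ (q_m,i_m),\ F,$$
in which $q_0$ must be initial and $q_m$ final. A step against the direction of a transition changes the label by $-1$ or $-2$, and neither equals $1$ or $2$ in $\mathbb Z_5$. Hence $q_{j-1}\xrightarrow{a_j}q_j$ for all $j$, and $A$ accepts the word.

Now suppose that $A$ is universal, and cut a walk from $S$ to $F$ at every visit to $S$ or $F$. These two labels are unique in $g_A$, so it suffices to lift each piece. A piece from $F$ to $S$ occurs only in the undirected case, where we may lift its reversal instead. Let $i_0,\dots,i_m\in\mathbb Z_5$ be the inner nodes of a piece. We choose a state for each of them.

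1. *The piece goes from $S$ to $F$, and every difference $i_{j+1}-i_j$ is $1$ or $2$.* Use an accepting run on the word of differences. This is the only case for directed graphs.
2. *The piece goes from $S$ to $F$, and some difference $i_{j+1}-i_j$ is $-1$ or $-2$.* Use $x$ up to position $j$, and $y$ from position $j+1$ on. The switch traverses the edge $(y,i_{j+1})\to(x,i_j)$ backwards.
3. *The piece goes from $S$ to $S$, or from $F$ to $F$.* Use $x$ throughout, or $y$ throughout, respectively.

In Cases 2 and 3, all other required edges exist because $x$ and $y$ have loops on both letters, $x$ is initial and $y$ is final. ◀

By Lemmas 3 and 4, $\Delta_A$ is satisfiable exactly when the given NFA is not universal. This proves hardness.

▶ **Example 5.** The undirected walk $S,1,0,F$ lifts to $S,(x,1),(y,0),F$. Without $x$ and $y$, it could fail to lift even for a universal NFA, namely when no transition enters an initial state.

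**Membership.** The following bound places no restriction on the examples, their number, or the number of distinguished labels.

▶ **Proposition 6.** *For every choice of features, satisfiability of directed or undirected datasets is in PSPACE.*

**Proof.** If there is no positive example, then any pattern with a fresh label satisfies $\Delta$. Otherwise, a satisfying pattern matches some example. Its output nodes are therefore distinct, its labels other than $*$ occur in $\Delta$, and $o_i$ is labeled $l_i$ or $*$. Relabeling $o_i$ by $l_i$ does not change which graphs are matched, so we consider only patterns in which $o_i$ is labeled $l_i$. We root undirected patterns at $o_1$.

Let $V$ be the node set of the disjoint union of the examples. For a rooted labeled tree $t$ with child and descendant edges, let $R(t)\subseteq V$ be the set of images of its root under all embeddings into this union. Each embedding stays within one example. Hence, a pattern $t$ satisfies $\Delta$ exactly when
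$$R(t)\text{ meets every positive example and no negative example.}\tag{1}$$

Let $V_c$ be the set of nodes labeled $c$, with $V_*=V$. Let $\mathrm{pre}_{/}(X)$ and $\mathrm{pre}_{//}(X)$ be the sets of nodes that have an edge, respectively a walk of positive length, to a node of $X$. Start with the $n$ one-node trees $o_1,\dots,o_n$, and apply the following operations, each of which replaces its arguments by its result.

- *Extend* $t$ by a new root labeled $c$, joined to the old root by an edge of type $e$, using only allowed features. The result has the set $V_c\cap\mathrm{pre}_e(R(t))$. In the undirected case, the tree containing $o_1$ may not be extended.
- *Merge* two trees $t$ and $t'$ with equal root labels by identifying their roots. The result has the set $R(t)\cap R(t')$.

Whenever a single tree remains, it is a pattern. Indeed, its childless nodes are output nodes, and in the undirected case so is its root. Conversely, every pattern arises in this way, by induction from its leaves, which are among the $o_i$. To build the subtree at a node $v$, build the subtrees at its children, extend each by a copy of $v$, and merge the results, together with the one-node tree $o_i$ if $v=o_i$.

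The algorithm guesses the operations one at a time. For each current tree $t$, it stores only the root label, the set $R(t)$, and whether $t$ contains $o_1$. It accepts when one tree remains and (1) holds. There are never more than $n$ trees, and each update takes polynomial time. The algorithm thus runs in nondeterministic polynomial space, which equals PSPACE. ◀

This completes the proof of Theorem 2.

## 5 Positive Datasets

When no features are allowed, many positive examples can take the place of the negative one. Backward steps are now harmless for a different reason: the simulated machine is deterministic.

▶ **Theorem 7.** *If patterns have neither wildcards nor descendant edges, then satisfiability of positive datasets with an unbounded number of examples is PSPACE-complete, for directed as well as undirected graphs. Hardness holds for output identifying datasets with two distinguished labels.*

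**Proof.** Membership is Proposition 6. For hardness, take a deterministic one-tape machine $M$ that runs in polynomial space, and an input on which it stays within $m$ cells. Write configurations as words of length $m$ over an alphabet $\Lambda$, with exactly one *head symbol*, which also records the state. We may assume that the head moves in every step, and that there is a single accepting configuration, which has no successor.

A *move* consists of a position $r<m$ and a rewriting $\alpha\beta\to\gamma\delta$ of cells $r,r+1$ prescribed by $M$. Each side of the rewriting has exactly one head symbol. Number the polynomially many moves $1,\dots,k$.

For each cell $j$, define an NFA $A_j$ with state set $\Lambda$ and alphabet $\{1,\dots,k\}$. Its initial and final states are the contents of cell $j$ in the initial and the accepting configuration. The move above labels only the transition $\alpha\to\gamma$ in $A_r$, only $\beta\to\delta$ in $A_{r+1}$, and a loop at every state in the other automata. Build the graphs $g_{A_1},\dots,g_{A_m}$ as in Section 4, with $\mathbb Z_{2k+1}$ in place of $\mathbb Z_5$ and without adding $x$ and $y$. These are the positive examples, and $(S,F)$ are the distinguished labels.

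If $M$ accepts by the moves $a_1,\dots,a_d$, then every $A_j$ accepts this word. The path pattern $S,\,0,\,a_1,\,a_1+a_2,\,\dots,\,a_1+\dots+a_d,\,F$ then matches all examples.

Conversely, a satisfying pattern is a path from $S$ to $F$, as in the proof of Lemma 3. Its first $F$ and the last $S$ before it delimit a subpath $S,i_0,\dots,i_d,F$ with all $i_u\in\mathbb Z_{2k+1}$. Fix an embedding into each example. The $m$ states assigned to position $u$ form a word $c_u\in\Lambda^m$, where $c_0$ is the initial and $c_d$ the accepting configuration.

Since $\pm1,\dots,\pm k$ are distinct modulo $2k+1$, the difference $i_u-i_{u-1}$ determines one move and one direction, common to all examples. So this move turns one of $c_{u-1},c_u$ into the other. Moves preserve the number of head symbols, so every $c_u$ is a configuration. Since $M$ is deterministic and halts on acceptance, a configuration with a successor leads to acceptance if and only if its successor does. This property therefore passes from $c_d$ to $c_0$, and $M$ accepts. ◀

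## 6 Conclusion

For embeddings that need not be injective, PSPACE-completeness of satisfiability follows from one reduction and one algorithm, whatever the pattern features and the graph type. The hardness can be placed entirely in a single negative example, while the positive example is fixed and has no repeated label.

The proof does not extend to injective embeddings, since a pattern can then no longer wind around $h$, and embeddings of subtrees cannot be chosen independently. For that semantics, Cohen and Weiss [5] show that the general problem is NP-hard, Co-NP-hard and in $\Sigma_2^P$. Our argument does not narrow this gap.
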